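\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\diag}{diag}

\title{On Connected Sublevel Sets in Deep Linear Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the number of channels at which the loss landscape of a deep linear convolutional network becomes connected. Consider one-dimensional convolutions with $n$ input channels, $m$ output channels and $C$ channels in each hidden layer. We prove that if $C\ge\max\{m,\,n,\,\min(m,n)+2\}$, then every strict sublevel set of every convex loss is connected, whatever the depth and the kernel sizes. Such networks have no spurious valleys, and from almost every initialization a path of non-increasing loss approaches the optimum. No smaller width guarantees connectivity at all depths. For $m\neq n$, the same width is also the exact threshold for spurious valleys, which can occur even in networks that represent almost every filter. We extend the positive result to networks with unequal widths and to networks with strides.
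\end{abstract}

\section{Introduction}

Independently trained convolutional networks can usually be joined by a path along which the loss stays low \cite{Draxler,Garipov}. A theoretical counterpart of this observation is that the sublevel sets of the loss are connected. Connectivity also rules out \emph{spurious valleys}, regions from which a descent method cannot approach the optimal loss.

For fully connected linear networks these properties are well understood, and they hold at a width that does not depend on the depth \cite{FreemanBruna,Trager,Venturi}. Convolutional networks behave differently. With one channel per layer, they can have non-global local minima \cite{Kohn1}. To our knowledge, it was not known how many channels make their landscape connected, or whether a bounded number suffices.

The difficulty is that the receptive field grows with the depth. The standard proof of connectivity uses one layer that is wide enough to reach every function while the others are held fixed. In a deep convolutional network of fixed width, each layer controls a vanishing fraction of the dimensions of the end-to-end filter, so many layers have to move together.

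We answer the question for one-dimensional signals. Let $n$ and $m$ be the numbers of input and output channels, and put
\begin{equation}\label{eq:cstar}
r=\min(m,n),\qquad R=\max(m,n),\qquad C^*=\max\{R,\;r+2\}.
\end{equation}
We prove the following.
\begin{enumerate}
\item With at least $C^*$ hidden channels, all sublevel sets of every convex loss are connected, at every depth. No smaller width has this property (Theorem~\ref{thm:main}).
\item At these widths, the networks that represent a generic filter form a connected set. Almost every initialization admits a path of non-increasing loss that approaches the optimum (Corollary~\ref{cor:paths}).
\item Below $C^*$, sufficiently deep networks have spurious valleys for some quadratic loss, except possibly when $m=n$ and the width is $n+1$ (Theorem~\ref{thm:valleys}).
\item Connectivity extends to unequal hidden widths and to strided convolutions (Propositions~\ref{prop:widths} and~\ref{prop:strides}).
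\end{enumerate}
For scalar signals, for example, three channels suffice however large the receptive field is, and two do not.

\section{Related Work}

Fully connected linear networks have no non-global local minima under the squared loss \cite{BaldiHornik,Kawaguchi}. The same holds for differentiable convex losses if no hidden layer is a bottleneck \cite{Laurent}. Freeman and Bruna \cite{FreemanBruna} proved connectivity of sublevel sets under a width condition. Venturi, Bandeira and Bruna \cite{Venturi} excluded spurious valleys for the squared loss at all widths; see also \cite{Lejay}. Trager, Kohn and Bruna \cite{Trager} counted the components of the set of factorizations of a matrix. Their count shows that width $r+1$ makes this set connected.

For nonlinear networks, the results of \cite{Nguyen,Venturi} require a layer whose width is comparable to the sample size or to the dimension of the function space. In our setting, a single layer can reach every filter only if the width grows at least like the square root of the depth. Sparse connectivity is known to create spurious valleys even with linear activations \cite{Lin}.

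The closest work is that of Kohn, Merkh, Mont\'ufar and Trager \cite{Kohn1}. They identified linear convolutional networks with factorizations of polynomials. They also exhibited non-global local minima, answering a question of Baldi \cite{Baldi} on locally connected networks. Strides were analyzed in \cite{Kohn2}, and convergence of gradient flow to a critical point in \cite{Diederen}. These papers treat one channel per layer. We use their polynomial description throughout, and their mechanism of colliding real roots in one case of Theorem~\ref{thm:valleys}. Multi-channel networks with two layers were studied in \cite{Jagadeesan}, with a focus on the induced regularizer.

Our proof uses the classical description of divisors of a matrix polynomial by roots and null vectors \cite{GLR}, and the degree argument behind Forney's minimal bases \cite{Forney}. The main new step is to prove that the real factorizations are connected, with only two spare channels. The winding argument in our lower bound is in the spirit of Brockett's description of the components of the space of real rational functions \cite{Brockett}.

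\section{Linear Convolutional Networks and Their Sublevel Sets}

In this section we describe networks as products of polynomial matrices and define the landscape properties that we study.

Let $\cP_k^{a\times b}$ be the space of real $a\times b$ polynomial matrices of degree at most $k$, with the Euclidean norm on coefficients. A convolutional layer with $b$ input channels, $a$ output channels and kernel size $k+1$ maps a signal $(x_i)$ to $(\sum_{j=0}^k W[j]x_{i+j})$. We identify it with $W(z)=\sum_jW[j]z^j\in\cP_k^{a\times b}$. Without padding, or with circular padding, composing layers multiplies these matrices.

A network of depth $L\ge2$ has parameters $\theta=(W_1,\dots,W_L)$, where $W_l\in\cP_{k_l}^{c_l\times c_{l-1}}$, $c_0=n$ and $c_L=m$. We always assume $k_l\ge1$. The end-to-end filter is
\[
\mu(\theta)=W_L\cdots W_1\in\cP:=\cP_K^{m\times n},\qquad K=k_1+\dots+k_L .
\]
The network has \emph{width} $C$ if $c_1=\dots=c_{L-1}=C$. The training objective is $\cL=\ell\circ\mu$, where $\ell:\cP\to\RR$ is convex. This covers the squared, logistic and cross-entropy losses on any dataset, also after a fixed linear readout such as average pooling.

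\begin{definition}
A \textbf{sublevel set} is a set $\{\theta:\cL(\theta)<\alpha\}$ with $\alpha\in\RR$. A \textbf{spurious valley} is a connected component $V$ of a sublevel set such that $\inf_V\cL>\inf\cL$.
\end{definition}

\textbf{Remarks.} We use strict inequalities, as in \cite{NMH}. Sublevel sets are then open, so they are connected if and only if they are path connected. The set $\{\cL\le\alpha\}$ is the closure of $\{\cL<\alpha\}$ unless $\alpha$ is the value of a local minimum. Our connectivity results therefore also hold for $\{\cL\le\alpha\}$, for all but countably many $\alpha$.

We will prove a property of $\mu$ that does not refer to a loss.

\begin{definition}\label{def:connecting}
A polynomial map $f:X\to Y$ between finite-dimensional real vector spaces is \textbf{connecting} if
\begin{enumerate}
\item[(i)] $f^{-1}(U)$ is connected for every connected open set $U\subset Y$, and
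\item[(ii)] every point outside some semialgebraic set $Z_f\subset Y$ of codimension at least two has a preimage at which the differential of $f$ is surjective.
\end{enumerate}
\end{definition}

The set $\{\ell<\alpha\}$ is open and convex. Hence all sublevel sets are connected whenever $\mu$ is connecting.

\section{Connectivity in Networks of Constant Width}

We first identify the width at which sublevel sets become connected. We then give consequences for optimization, and finally describe what goes wrong at smaller widths.

\subsection{The Critical Width}

\begin{theorem}\label{thm:main}
Consider a network of width $C$, and let $r,R,C^*$ be as in \eqref{eq:cstar}.
\begin{enumerate}
\item[(a)] If $C\ge C^*$, then $\mu$ is connecting, for every depth and all kernel sizes. In particular, every sublevel set of every convex loss is connected.
\item[(b)] Let $C<C^*$, and let all layers have the same odd kernel size. If $C\le r+1$ or $L\ge2R^2$, then some strongly convex quadratic loss has a disconnected sublevel set. For $C\in\{r,r+1\}$, one can take $\ell(P)=\|P-P_0\|^2$ and obtain at least $2^{L-1}$ components.
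\end{enumerate}
\end{theorem}

When $|m-n|\le2$, every $C<C^*$ satisfies $C\le r+1$. For a common odd kernel size, the threshold $r+2$ is then exact at each individual depth.

Part (a) rests on a statement about multiplication by one square layer. Fix $k\ge1$ and $e_1,\dots,e_n\ge0$. Let $\cB$ be the space of real $C\times n$ polynomial matrices whose $j$th column has degree at most $e_j$. Define $\cG$ in the same way with bounds $e_j+k$.

\begin{prop}\label{prop:core}
If $C\ge n+2$, then the map
\[
\Phi:\cP_k^{C\times C}\times\cB\to\cG,\qquad \Phi(W,B)=WB,
\]
is connecting.
\end{prop}

Complete proofs are in Appendices~\ref{app:outline}--\ref{app:lower}. The main steps are as follows.

\begin{proof}[Proof Sketch]
Up to a constant change of basis, a generic factorization $\Gamma=WB$ is determined by the $Ck$ roots $z_i$ of $\det W$ and by left null vectors $w_i$ of $W(z_i)$. These satisfy $w_i\Gamma(z_i)=0$. Conversely, any such data give a factorization if a certain determinant is nonzero. We must therefore move the data without letting this determinant vanish.

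Two spare channels give each $w_i$ at least a plane in which to move. This lets us push a pair of complex roots onto the real line. By Rado's theorem on independent transversals, it also lets us move the real roots freely, one at a time. Passing a root through infinity then reverses the orientation of the basis. This proves Proposition~\ref{prop:core}. Compositions of connecting maps are connecting, which gives Theorem~\ref{thm:main}(a).

For part (b), widths below $R$ are excluded at large depth by counting dimensions. At width $r+1$, evaluating the partial products on $\RR\cup\{\infty\}$ gives loops in a space homotopy equivalent to $SO(r+1)$. Their homotopy classes cannot change while the loss is small.
\end{proof}

\subsection{Consequences of Connectivity}

The next corollary, proved in Appendix~\ref{app:upper}, turns Theorem~\ref{thm:main}(a) into statements about global minima and descent paths.

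\begin{corollary}\label{cor:paths}
Suppose that $\mu$ is connecting and that $\ell$ is convex.
\begin{enumerate}
\item[(a)] There are no spurious valleys, and $\inf\cL=\inf_{\cP}\ell$.
\item[(b)] For almost every $P\in\cP$, the set $\mu^{-1}(P)$ is nonempty and path connected.
\item[(c)] If $\ell$ attains its minimum, then almost every $\theta_0$ is the start of a continuous path $(\theta_t)_{t\in[0,1)}$ along which $\cL$ is non-increasing and tends to $\min\ell$.
\end{enumerate}
\end{corollary}

If $\ell$ has a unique minimizer $P$ as in (b), then any two global minima of $\cL$ are joined by a path of global minima.

\subsection{Spurious Valleys Below the Critical Width}

A disconnected sublevel set need not obstruct training, since each component could contain a global minimum. The next theorem shows that obstructions do occur. Its proof is in Appendix~\ref{app:valleys}.

\begin{theorem}\label{thm:valleys}
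Consider a network of width $C<C^*$ and depth $L\ge2R^2$ whose layers have the same kernel size. Unless $m=n=C-1$, some strongly convex quadratic loss has a spurious valley.

If $C=R=r+1$, then the network represents almost every filter in $\cP$, and yet $\ell(P)=\|P-P^*\|^2$ has a spurious valley for a nonempty open set of targets $P^*$.
\end{theorem}

Thus, for $m\ne n$, the smallest width that excludes spurious valleys at all depths is exactly $C^*$. For $m=n$ it is $n+1$ or $n+2$.

The loss in the second statement is that of least squares regression with whitened input patches. A valley is an open set that gradient flow cannot leave. For these targets, gradient flow from a Gaussian initialization therefore fails with positive probability, although the network is expressive enough.

\section{Connectivity for General Architectures}

Practical networks change their width from layer to layer and use strides. Since connecting maps can be composed, the positive result extends to both settings, and so does Corollary~\ref{cor:paths}. The proofs are in Appendix~\ref{app:upper}.

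\begin{prop}\label{prop:widths}
Suppose that all hidden widths are at least $C^*$ and that no two of them differ by exactly one. Then $\mu$ is connecting.
\end{prop}

The second condition holds, for instance, when all hidden widths are even.

Now let layer $l$ have stride $s_l$, and put $S_l=s_1\cdots s_{l-1}$, with $S_1=1$. As in the single-channel case \cite{Kohn1,Kohn2}, the end-to-end filter is
\[
\mu(\theta)=W_L(z^{S_L})\cdots W_2(z^{S_2})W_1(z)\in\cP_K^{m\times n},\qquad K=\textstyle\sum_lk_lS_l .
\]

\begin{prop}\label{prop:strides}
Suppose that $s_l\le k_l+1$ for all $l$, so that no input is skipped. If the network has width $C\ge\max\{m,\;nS_L+2\}$, then $\mu$ is connecting.
\end{prop}

This width depends on the total downsampling factor, but again not on the depth or the kernel sizes.

\section{Discussion}

We showed that $\max\{m,n,\min(m,n)+2\}$ channels are necessary and sufficient for one-dimensional linear convolutional networks to have connected sublevel sets at every depth. When $m=n$, this is one channel more than a fully connected network needs, even though the function space now grows with the depth.

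Some cases are not settled here. We do not know whether spurious valleys occur when $m=n=C-1$, where we prove only that sublevel sets can be disconnected. For $r+2\le C<R$, our lower bound requires large depth, and we do not claim that the width in Proposition~\ref{prop:strides} is optimal. Finally, a depth-independent threshold is special to one dimension. For $d$-dimensional signals, the space of filters has dimension of order $L^d$, while the network has of order $LC^2$ parameters. The argument of Lemma~\ref{lem:nondense} then gives spurious valleys unless $C$ is at least of order $L^{(d-1)/2}$. It would be interesting to know whether this order suffices.

\clearpage
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Outline of the Proofs}\label{app:outline}

\begin{enumerate}
\item Appendix~\ref{app:frames} describes factorizations by roots and null vectors.
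\item Appendix~\ref{app:core} uses this description to prove Proposition~\ref{prop:core}.
\item Appendix~\ref{app:upper} deduces Theorem~\ref{thm:main}(a), Corollary~\ref{cor:paths}, and Propositions~\ref{prop:widths} and~\ref{prop:strides}.
\item Appendices~\ref{app:lower} and~\ref{app:valleys} prove Theorem~\ref{thm:main}(b) and Theorem~\ref{thm:valleys}.
\end{enumerate}

Transposing all layers and reversing their order exchanges $m$ and $n$. In the proofs of Theorems~\ref{thm:main} and~\ref{thm:valleys} we therefore assume $n=r$ and $m=R$.

We use the basic dimension theory of semialgebraic sets \cite{BCR}. In particular, a connected open subset of $\RR^d$ stays connected when a closed semialgebraic set of codimension at least two is removed. We also use two classical theorems.
\begin{itemize}
\item \emph{Rado's theorem} \cite{Rado}. Subspaces $F_1,\dots,F_t$ of a finite-dimensional vector space contain linearly independent vectors $f_i\in F_i$ if and only if $\dim\sum_{i\in J}F_i\ge|J|$ for every $J\subset\{1,\dots,t\}$.
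\item \emph{Hardt's triviality theorem} \cite[Section 9.3]{BCR}. For a real polynomial map $f:X\to Y$, every $y$ outside a proper algebraic subset of $Y$ lies in an open ball $U$ such that $f^{-1}(U)$ is homeomorphic to $U\times f^{-1}(y)$.
\end{itemize}

\begin{lemma}\label{lem:closure}
Surjective linear maps are connecting. If $f$ and $g$ are connecting, then so are $g\circ f$ and $f\times\mathrm{id}$. If $\pi$ is a surjective linear map and $f\circ\pi$ is connecting, then so is $f$.
\end{lemma}

\begin{proof}
The first claim is clear. Let $f:X\to Y$ and $g:Y\to Y'$ be connecting. Property (i) for $g\circ f$ is immediate. For (ii), suppose that $y'\notin Z_g$ has no preimage at which $g\circ f$ is a submersion. The points of $g^{-1}(y')$ at which $g$ is a submersion form a nonempty manifold of dimension $\dim Y-\dim Y'$, and this manifold lies in $Z_f$. The set of such $y'$ therefore has dimension at most
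\[
\dim Z_f-(\dim Y-\dim Y')\le\dim Y'-2 .
\]

For $f\times\mathrm{id}$, property (ii) is clear. Write a connected open set as a union of open boxes. Each box has a connected preimage. By (ii) the image is dense, so overlapping boxes have overlapping preimages. This gives (i).

For the last claim, $f^{-1}(U)=\pi\big((f\circ\pi)^{-1}(U)\big)$, and $f$ is a submersion at $\pi(x)$ whenever $f\circ\pi$ is one at $x$.
\end{proof}

\subsection{Describing Factorizations by Roots and Null Vectors}\label{app:frames}

We use the notation of Proposition~\ref{prop:core}, but for now assume only $C\ge n+1$. Put $N=Ck$ and $\cA=\cP_{k-1}^{C\times1}$, so that $\dim\cA=N$. A point $\zeta\in\CC$ and a row vector $w\in\CC^{1\times C}$ define the functional
\[
\langle\zeta,w\rangle:\;a\mapsto w\,a(\zeta)
\]
on the complexification $\cA_\CC$. We call $W\in\cP_k^{C\times C}$ \emph{monic} if its leading coefficient, meaning the coefficient of $z^k$, is the identity. We call $W$ \emph{simple} if $\det W$ has degree $N$ and has $N$ distinct roots. Simple matrices have an invertible leading coefficient. They form a dense open set, since the condition is Zariski open and holds for suitable diagonal matrices.

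\begin{definition}
A \textbf{frame} for $\Gamma\in\cG$ is a list $(z_i,w_i)_{i=1}^N$, closed under complex conjugation, such that $w_i\Gamma(z_i)=0$ for all $i$ and the functionals $\langle z_i,w_i\rangle$ are linearly independent. The \textbf{nodes} $z_i$ need not be distinct. The frame is \textbf{real} if all $z_i$ and $w_i$ are real.
\end{definition}

The following lemma is a special case of the theory in \cite{GLR}. We include its short proof.

\begin{lemma}\label{lem:frame}
\begin{enumerate}
\item[(a)] Given a frame for $\Gamma$, there is a unique monic $\widehat W\in\cP_k^{C\times C}$ with $w_i\widehat W(z_i)=0$ for all $i$, and $\Gamma=\widehat W\widehat B$ for a unique $\widehat B\in\cB$. The pair $(\widehat W,\widehat B)$ depends smoothly on $\Gamma$ and the frame.
\item[(b)] Let $W$ be simple with leading coefficient $G$, and let $B\in\cB$. The roots $z_i$ of $\det W$, with left null vectors $w_i$ of $W(z_i)$ chosen compatibly with conjugation, form a frame for $WB$. For this frame, $(\widehat W,\widehat B)=(WG^{-1},GB)$.
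\end{enumerate}
\end{lemma}

\begin{proof}
(a) The conditions prescribe the values of $N$ independent functionals on each column of $\widehat W-z^kI$. They have a unique solution, which is real by uniqueness. Division by a monic matrix gives $\Gamma=\widehat W\widehat B+H$, with unique $\widehat B\in\cB$ and $H$ of degree less than $k$. Every functional of the frame vanishes on the columns of $H$, so $H=0$. Both steps are smooth in the data.

(b) Suppose that $a\in\cA_\CC$ satisfies $w_ia(z_i)=0$ for all $i$. The root $z_i$ is simple, so $W(z_i)$ has corank one and every row of its adjugate is a multiple of $w_i$. Hence $W^{-1}a$ has no poles. It tends to zero at infinity, so $a=0$. The functionals are thus independent, and the last claim follows from uniqueness in (a).
\end{proof}

The \emph{top coefficient} of $\Gamma\in\cG$ is the matrix whose $j$th column is the coefficient of $z^{e_j+k}$ in the $j$th column of $\Gamma$. Let $\cG^\circ$ be the set of $\Gamma$ for which the top coefficient and all values $\Gamma(z)$, $z\in\CC$, have rank $n$. This set is open, by compactness of the projective line.

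The complement of $\cG^\circ$ is semialgebraic and has codimension at least $C-n$. Indeed, a loss of rank in the top coefficient, or at a given real point, has codimension $C-n+1$. At a given non-real point it has codimension $2(C-n+1)$, because evaluation there maps $\cG$ onto $\CC^{C\times n}$. Letting the point vary lowers these codimensions by at most one and two, respectively.

For $\Gamma\in\cG^\circ$ and $x\in\RR$, define the $(C-n)$-dimensional space
\[
F_x=\{\langle x,w\rangle:\ w\in\RR^{1\times C},\ w\Gamma(x)=0\}\subset\cA^* .
\]
The allowed $w$ are spanned by the rows of $I-\Gamma(\Gamma^T\Gamma)^{-1}\Gamma^T$ evaluated at $x$. So $F_x$ varies smoothly with $(\Gamma,x)$ and has a spanning set that is rational in $x$.

\begin{lemma}\label{lem:span}
Let $\Gamma\in\cG^\circ$. For all $x\in\RR^N$ outside a proper algebraic subset,
\begin{equation}\label{eq:span}
\dim\sum_{i\in J}F_{x_i}\ \ge\ \min\{N,\ |J|+C-n-1\}\qquad\text{for every nonempty }J\subset\{1,\dots,N\}.
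\end{equation}
\end{lemma}

\begin{proof}
We first show that the spaces $F_x$, $x\in\RR$, together span $\cA^*$. If all of them vanish on $a\in\cA$, then $a(x)$ lies in the column space of $\Gamma(x)$ for every real $x$. So $a=\Gamma b$ for a rational vector $b$. Since $\Gamma(z)$ is injective for every $z\in\CC$, the vector $b$ has no poles and is a polynomial. If $b\ne0$, injectivity of the top coefficient gives
\[
\deg\Gamma b=\max_j(\deg b_j+e_j+k)\ge k,
\]
which contradicts $a\in\cA$. Hence $a=0$.

Let $\rho(s)$ be the largest dimension of a sum of $s$ spaces $F_x$. It is attained outside a proper algebraic subset of $\RR^s$. We have $\rho(1)=C-n$. By the first paragraph, $\rho(s+1)>\rho(s)$ as long as $\rho(s)<N$. This gives \eqref{eq:span}.
\end{proof}

\begin{lemma}\label{lem:section}
If $C\ge n+1$, then every $\Gamma\in\cG^\circ$ has a real frame, and a preimage at which $\Phi$ is a submersion. In particular, $\Phi$ has dense image.
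\end{lemma}

\begin{proof}
Lemma~\ref{lem:span} and Rado's theorem give a real frame. As $\Gamma$ varies slightly, keep the nodes $x_i$ fixed and project each $w_i$ onto the left kernel of $\Gamma(x_i)$. The result is still a frame. Lemma~\ref{lem:frame}(a) now gives a smooth local right inverse of $\Phi$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:core}}\label{app:core}

\begin{proof}
Let $C\ge n+2$. The complement of $\cG^\circ$ has codimension at least two, so Lemma~\ref{lem:section} gives property (ii). To prove (i), fix a nonempty connected open set $U\subset\cG$. Then $U^\circ=U\cap\cG^\circ$ is also connected.

Let $X_+$ and $X_-$ be the sets of pairs
\[
(\widehat WG,\;G^{-1}\widehat B),
\]
where $(\widehat W,\widehat B)$ comes from a real frame for some $\Gamma\in U^\circ$, and $G$ is a real constant matrix with $\det G>0$ or $\det G<0$, respectively. Both sets lie in $\Phi^{-1}(U)$. By Lemma~\ref{lem:frame}(b), their union contains every $(W,B)\in\Phi^{-1}(U^\circ)$ such that $W$ is simple and all roots of $\det W$ are real.

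\medskip\noindent\emph{Step 1: $X_+$ and $X_-$ are connected.}
Fix $\Gamma\in U^\circ$. Call $x\in\RR^N$ \emph{admissible} if it is the list of nodes of a real frame, and \emph{generic} if it satisfies \eqref{eq:span}. Admissibility is an open condition. We claim:
\begin{equation}\label{eq:onenode}
\text{if $x$ is generic and $x'$ differs from $x$ in at most one coordinate, then $x'$ is admissible.}
\end{equation}
Let that coordinate be $i$, and choose any nonzero $f\in F_{x_i'}$. If $J$ is nonempty and omits $i$, then \eqref{eq:span} gives $\dim\sum_{j\in J}F_{x_j}\ge|J|+1$. The images of the spaces $F_{x_j}$, $j\ne i$, in $\cA^*/\RR f$ therefore satisfy Rado's condition. So $f$ can be completed to a frame, which proves \eqref{eq:onenode}.

Now take two admissible lists $x$ and $y$. After small perturbations, all the lists $(y_1,\dots,y_i,x_{i+1},\dots,x_N)$, $0\le i\le N$, are generic. By \eqref{eq:onenode}, the segments between consecutive ones are admissible. Hence the admissible set is connected.

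Next fix an admissible $x$. The determinant $\Delta(w_1,\dots,w_N)$ of the functionals $\langle x_i,w_i\rangle$ is a nonzero multilinear form on the product of the left kernels of the $\Gamma(x_i)$. Given two points $w,w'$ with $\Delta\ne0$, perturb them so that $\Delta(w_1',\dots,w_i',w_{i+1},\dots,w_N)\neq0$ for all $i$. For $i=1,\dots,N$ in turn, move $w_i$ linearly to $\pm w_i'$, choosing the sign so that $\Delta$ has the same sign at both ends. Then $\Delta$ never vanishes. So the real frames with nodes $x$, taken up to rescaling of each $w_i$, form a connected set.

Let $\mathcal D$ be the set of all $\Gamma\in U^\circ$ together with a real frame up to rescaling. It is an open subset of a fiber bundle over $U^\circ\times\RR^N$. Consider the successive projections from $\mathcal D$ to admissible pairs $(\Gamma,x)$ and from these to $U^\circ$. Both are open and surjective, and we have shown that their fibers are connected. Since $U^\circ$ is connected, so is $\mathcal D$. Rescaling the $w_i$ does not change $(\widehat W,\widehat B)$. Thus $X_\pm$ is a continuous image of the connected set $\mathcal D\times\{G:\pm\det G>0\}$.

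\medskip\noindent\emph{Step 2: every component of $\Phi^{-1}(U)$ meets $X_+\cup X_-$.}
A component is open, so it contains pairs $(W,B)$ with $W$ simple. Among them, choose one for which $\det W$ has the largest number of real roots. Small perturbations preserve this number. The set $\cG\setminus\cG^\circ$ lies in a proper algebraic set and $\Phi$ has dense image, so we may assume $\Gamma=WB\in\cG^\circ$. It suffices to show that all roots are real.

Suppose that $\zeta$ is a non-real root, and let $v$ span the kernel of $W(\zeta)$. After a further perturbation we may assume that
\begin{equation}\label{eq:rank}
[\,B(\zeta),\ v,\ \bar v\,]\quad\text{has rank }n+2 .
\end{equation}
To see this, note that for a given non-real $\zeta$ and real $v\neq0$, the equation $W(\zeta)v=0$ imposes $2C$ independent real conditions on $W$. The pair $(\zeta,\RR v)$ has $C+1<2C$ parameters. So $v$ and $\bar v$ are independent for generic $W$. For such $W$, condition \eqref{eq:rank} holds for generic $B$, since it holds for a suitable constant $B$ when $C\ge n+2$.

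Take the frame of Lemma~\ref{lem:frame}(b), with $z_1=\zeta$ and $z_2=\bar\zeta$. Define $a,\bar a\in\cA_\CC$ by
\[
a(z)=\frac{W(z)v}{z-\zeta},\qquad \bar a(z)=\frac{W(z)\bar v}{z-\bar\zeta}.
\]
Write $a=p+\mathrm iq$ with $p,q\in\cA$, and put $T(z)=[\,\Gamma(z),\,p(z),\,q(z)\,]$.

We check that $T(\zeta)$ has rank $n+2$. Its column space is that of $[\Gamma(\zeta),\bar a(\zeta),a(\zeta)]$. By \eqref{eq:rank}, the matrix
\[
[\,\Gamma(\zeta),\ \bar a(\zeta)\,]=W(\zeta)\,[\,B(\zeta),\ \bar v/(\zeta-\bar\zeta)\,]
\]
has rank $n+1$, and it is annihilated by $w_1$. On the other hand $w_1a(\zeta)\ne0$, because $a\ne0$ and all the other functionals of the frame vanish on $a$. This gives the rank. It follows that $T(z)$ has rank $n+2$ outside a finite set. It also follows that $p$ and $q$ are independent, so they span the common kernel of the $N-2$ functionals $\langle z_i,w_i\rangle$ with $i\ge3$.

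Choose a path $\zeta(t)$, $t\in[0,1]$, from $\zeta$ to a real point $x$ that avoids the finite set. With $+$ denoting the pseudoinverse, put
\[
w(t)=w_1+w_1\big(T(\zeta)-T(\zeta(t))\big)\,T(\zeta(t))^{+}.
\]
Then $w(t)$ is continuous, $w(0)=w_1$, and $w(t)T(\zeta(t))=w_1T(\zeta)$. Replace the first two pairs of the frame by $(\zeta(t),w(t))$ and its conjugate. These pairs still annihilate $\Gamma$, and their values on $p$ and $q$ do not change. The list therefore remains a frame for $\Gamma$.

At $t=1$, replacing $(x,w(1))$ and its conjugate by $(x,\operatorname{Re}w(1))$ and $(x,\operatorname{Im}w(1))$ gives a frame with the same factorization. Finally, move these two real nodes slightly so that all nodes are distinct, adjusting the two vectors continuously within the left kernel of $\Gamma$.

Keeping the leading coefficient $G$ fixed, Lemma~\ref{lem:frame} turns these frames into a path in $\Phi^{-1}(\Gamma)$ that starts at $(W,B)$. At its end, the determinant has degree $N$ and vanishes at the $N$ distinct nodes. It has two more real roots than $\det W$, contradicting the choice of $(W,B)$.

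\medskip\noindent\emph{Step 3: $X_+$ and $X_-$ lie in the same component.}
Define the reversals
\[
W^\sharp=z^kW(1/z),\qquad B^\sharp=B(1/z)\diag(z^{e_j}),\qquad\Gamma^\sharp=\Gamma(1/z)\diag(z^{e_j+k}).
\]
They are involutions, they satisfy $(WB)^\sharp=W^\sharp B^\sharp$, and the last one preserves $\cG^\circ$.

Fix $\Gamma\in U^\circ$. The proof of \eqref{eq:onenode} applies to any element of $\cG^\circ$, so $\Gamma^\sharp$ has a real frame with distinct nodes, one of which is $0$. Reversing the resulting factorization gives $\Gamma=WB$, where the leading coefficient of $W$ is singular and $\det W$ has degree $N-1$ with distinct real roots.

A small ball around $(W,B)$ lies in $\Phi^{-1}(U^\circ)$. It contains points at which the determinant of the leading coefficient is positive, and points at which it is negative. At any such point, the $N-1$ simple real roots persist and there is one further root of large modulus, which must be real. So the ball meets both $X_+$ and $X_-$.

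\medskip
The three steps show that $\Phi^{-1}(U)$ is connected.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main}(a) and Its Consequences}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We have $C\ge n+2$ and $C\ge m$. First let $m=C$. By Proposition~\ref{prop:core} and Lemma~\ref{lem:closure}, the map
\[
(W_1,W_2,W_3,\dots,W_L)\mapsto(W_2W_1,W_3,\dots,W_L)
\]
is connecting. Its target is the parameter space of a network with one layer fewer, whose first layer has degree $k_1+k_2$. Repeating this step writes $\mu$ as a composition of connecting maps.

If $m<C$, add $C-m$ rows to $W_L$, and let $\mu'$ be the product map of the enlarged network. Then $\mu\circ\pi=\pi'\circ\mu'$, where $\pi$ and $\pi'$ delete the added rows. By Lemma~\ref{lem:closure}, $\mu$ is connecting.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:paths}]
(a) The infimum of $\cL$ on a nonempty sublevel set is $\inf\cL$, and this set has only one component. By property (ii), $\mu$ has dense image, so $\inf\cL=\inf\ell$.

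(b) Let $\mathcal H$ be the exceptional algebraic set in Hardt's theorem. For $P\notin\mathcal H$, the space $U\times\mu^{-1}(P)$ is homeomorphic to the nonempty connected set $\mu^{-1}(U)$. So $\mu^{-1}(P)$ is nonempty and connected. Being semialgebraic, it is path connected.

(c) Let $P^*$ minimize $\ell$. The union of $\mathcal H$, the point $P^*$, and the lines joining $P^*$ to other points of $Z_\mu$ lies in a proper algebraic set. Since $\mu$ is polynomial with dense image, $P_0=\mu(\theta_0)$ avoids this set for almost every $\theta_0$. The segment $P_t=(1-t)P_0+tP^*$, $t\in[0,1)$, then avoids $Z_\mu$ and meets $\mathcal H$ finitely often.

By (ii) and the implicit function theorem, the segment lifts continuously to parameter space near each $t$. Cover $[0,1)$ by a locally finite chain of overlapping intervals that carry such lifts. By (b), we can pass from $\theta_0$ to the first lift, and from each lift to the next, within a fiber over a point outside $\mathcal H$. The loss is constant on these passages. By convexity, $\ell(P_t)$ is non-increasing and tends to $\ell(P^*)$.
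\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:widths}]
We use induction on the depth. If all hidden widths are equal, Theorem~\ref{thm:main}(a) applies. Otherwise, take a maximal run $c_i=\dots=c_j=c$ of hidden layers of the largest width. Both $c_{i-1}$ and $c_{j+1}$ are at most $c$. At least one of them is a smaller hidden width, and so is at most $c-2$. By Theorem~\ref{thm:main}(a), multiplying the layers $W_i,\dots,W_{j+1}$ is a connecting map. Replacing them by a single layer gives a shallower network that satisfies the hypotheses. Lemma~\ref{lem:closure} completes the induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strides}]
Put $K_l=\sum_{i\le l}k_iS_i$. The assumption $s_l\le k_l+1$ gives $K_{l-1}+1\ge S_l$ by induction. For $l\ge2$, write $B\in\cP_{K_{l-1}}^{C\times n}$ as
\[
B(z)=\sum_{j=0}^{S_l-1}z^jB_j(z^{S_l}),\qquad \deg B_j\le\big\lfloor (K_{l-1}-j)/S_l\big\rfloor .
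\]
All these degree bounds are nonnegative. Decomposing $\cP_{K_l}^{C\times n}$ in the same way gives bounds that are larger by $k_l$. In these coordinates, the map $(W,B)\mapsto W(z^{S_l})B(z)$ multiplies the $C\times nS_l$ matrix $[B_0,\dots,B_{S_l-1}]$ on the left by $W$. Since $C\ge nS_l+2$, this map is connecting by Proposition~\ref{prop:core}. We conclude as in the proof of Theorem~\ref{thm:main}(a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{app:lower}

From now on all layers have degree $k$, so $K=Lk$. Recall that $n\le m$.

\begin{lemma}\label{lem:nondense}
If the image of $\mu$ is not dense in $\cP$, then some strongly convex quadratic loss has a spurious valley. This is the case if $C<n$, and also if $C<m$ and $L\ge2m^2$.
\end{lemma}

\begin{proof}
The closure $\mathcal M$ of the image is invariant under real scaling. It spans $\cP$, since it contains every matrix with a single monomial entry. If it were closed under taking midpoints, it would therefore equal $\cP$. So there are $P_0,P_1$ in the image whose midpoint is not in $\mathcal M$.

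Write $P=P_0+t(P_1-P_0)+Y$ with $Y\perp P_1-P_0$, and put $\ell(P)=t^2+\kappa\|Y\|^2$. For large $\kappa$, no point of $\mathcal M$ has both $t=1/2$ and $\ell<2$. A component of $\{\cL<2\}$ that contains a preimage of $P_1$ then has $t>1/2$ throughout. On it $\cL>1/4$, while $\inf\cL=0$.

If $C<n$, every filter in the image has rank less than $n$ at $z=0$, so the image is not dense. In general, writing $\mu=W_LB$ shows that the image has dimension at most $mC(k+1)+Cn(K+1)$. If $C<m$ and $L\ge2m^2$, this is less than $mn(K+1)$, because
\[
(m-C)\,n\,(K+1)>2m^2k\ge m^2(k+1)>mC(k+1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
A sublevel set that contains a spurious valley is disconnected. By Lemma~\ref{lem:nondense}, it remains to treat $C\in\{n,n+1\}$. The kernel size is odd, so $k\ge2$ is even.

Let $E$ denote a rectangular identity matrix of the appropriate size, and put $P_0=(1+z^2)^{K/2}E$. Define a $C\times C$ matrix $O(z)$ by $O=\diag(-1,1,\dots,1)$ if $C=n$, and by
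\[
O(z)=\frac1{1+z^2}\begin{pmatrix}z^2-1&-2z\\2z&z^2-1\end{pmatrix}\oplus I_{C-2}\qquad\text{if }C=n+1 .
\]
In both cases $O^{-1}=O^T$. For $\sigma\in\{0,1\}^{L-1}$, define $\theta_\sigma$ by
\[
W_l=(1+z^2)^{k/2}\,O^{\sigma_l}\,E\,O^{-\sigma_{l-1}},
\]
where the factors with indices $0$ and $L$ are omitted. Each $W_l$ is a polynomial matrix of degree at most $k$, and $\mu(\theta_\sigma)=P_0$.

For any $\theta$, the normalized partial product
\[
\beta_l(x)=(1+x^2)^{-lk/2}\,W_l(x)\cdots W_1(x)
\]
extends continuously to the circle $\RR\cup\{\infty\}$ and depends continuously on $\theta$. If $\|\mu(\theta)-P_0\|$ is small enough, then $\beta_L$ has rank $n$ everywhere on the circle, and hence so does each $\beta_l$. On each component of a low sublevel set of $\|\mu-P_0\|^2$, the free homotopy classes of $\beta_1,\dots,\beta_{L-1}$, as loops of $C\times n$ matrices of rank $n$, are therefore constant.

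At $\theta_\sigma$ we have $\beta_l=O^{\sigma_l}E$. If $C=n$, the two possibilities are distinguished by the sign of the determinant. If $C=n+1$, the matrices of rank $n$ deformation retract onto those with orthonormal columns, which form a copy of $SO(n+1)$. The loop $O$ is one full turn in a plane, and it is not contractible in $SO(n+1)$. In both cases the $2^{L-1}$ points $\theta_\sigma$ lie in different components.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:valleys}}\label{app:valleys}

\begin{proof}
Lemma~\ref{lem:nondense} covers $C<m$. Since $C<C^*$ and $m=n=C-1$ is excluded, two cases remain.

\medskip\noindent\emph{Case 1: $C=m=n$.}
By Lemma~\ref{lem:nondense} we may assume that the image of $\mu$ is dense. Let $\theta_0$ have $W_1=W_L=\diag(z,1,\dots,1)$ and all other layers equal to $I$. Put $P_t=\diag(z^2+t,1,\dots,1)$, so that $\mu(\theta_0)=P_0$. Choose $t>0$ so small that $\det P$ has no root on the unit circle when $\|P-P_t\|<2t$, and let $\ell(P)=\|P-P_t\|^2$.

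On the component of $\{\cL<4t^2\}$ that contains $\theta_0$, the number of roots of each $\det W_l$ in the unit disc is constant, and hence at most one. Such a root is real. So $\det\mu(\theta)$ has only real roots in the disc on this component. However, $\det P$ has non-real roots near $\pm\mathrm i\sqrt t$ for all $P$ close to $P_t$. The loss on the component is thus bounded away from $\inf\cL=0$.

\medskip\noindent\emph{Case 2: $C=m=n+1$.}
By Lemma~\ref{lem:section} and induction, products of the first $l$ layers are dense in $\cP_{lk}^{C\times n}$ for every $l$. The image of $\mu$ is therefore dense, and being semialgebraic, it contains almost every filter. Put $N=Ck$. Since $m\geq2$, we have $K\ge2m^2k\ge3N$.

\smallskip\noindent\emph{The targets.}
Fix real numbers $\xi_1<\dots<\xi_N$. By Hermite interpolation there is a polynomial $\varphi$ of degree less than $3N$ with
\[
\varphi(\xi_i)=\varphi'(\xi_i)=0,\qquad\varphi''(\xi_i)=2\prod_{j\ne i}(\xi_i-\xi_j).
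\]
It is nonzero and has $N$ double roots, so $\deg\varphi\ge2N$. Put $\varphi_t=\varphi+tz^{N-1}$ and
\[
g_t=\big(z^k,z^{2k},\dots,z^{(n-1)k},\ z^{nk-1}+\varphi_t\big),\qquad P_t=\begin{pmatrix}I_n\\-g_t\end{pmatrix}\in\cP .
\]
For $n=1$, only the last entry of $g_t$ is present.

For $P$ near $P_0$ and $y$ near one of the $\xi_i$, the left kernel of $P(y)$ is spanned by a unique row $w_P(y)$ with last entry $1$. In particular $w_{P_t}=(g_t,1)$. For $x\in\RR^N$ near $\xi$, let $D_P(x)$ be the determinant of the functionals $\langle x_i,w_P(x_i)\rangle$ in the monomial basis of $\cA$, divided by the Vandermonde determinant of $x$. It is continuous in $(P,x)$.

For $P=P_t$, after one column subtraction and a reordering, the numerator is the determinant of the values at $x_1,\dots,x_N$ of the polynomials
\[
1,\ z,\ \dots,\ z^{nk-1},\qquad z^{nk-1+j}+z^j\varphi_t\quad(1\le j\le k-1),\qquad\varphi_t .
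\]
The part that is linear in $\varphi_t$ is the corresponding determinant for $1,z,\dots,z^{N-2},\varphi_t$. Fixing the overall sign of $D$, we obtain
\begin{align}
D_{P_t}(x)&=\sum_{i=1}^N\frac{\varphi_t(x_i)}{\prod_{j\ne i}(x_i-x_j)}+O\Big(\max_i\varphi_t(x_i)^2\Big)\notag\\
&=\|x-\xi\|^2+t+O\big(\|x-\xi\|^3+t^2\big).\label{eq:D}
\end{align}
Here we used $\sum_ix_i^{N-1}/\prod_{j\ne i}(x_i-x_j)=1$.

By \eqref{eq:D}, there is a small closed cube $Q$ centered at $\xi$, all of whose points have distinct coordinates, such that $D_{P_0}>0$ on $\partial Q$ and
\begin{equation}\label{eq:signs}
D_{P_t}>0\ \text{ on }Q,\qquad D_{P_{-t}}(\xi)<0\qquad\text{for all small }t>0 .
\end{equation}
Choose an open ball $U$ around $P_0$ such that every $P\in U$ has the following two properties:
\begin{enumerate}
\item[(1)] $D_P$ is defined on $Q$ and positive on $\partial Q$;
\item[(2)] no nonzero polynomial row $u$ of degree at most $nk$ satisfies $uP=0$.
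\end{enumerate}
Both conditions are open. The second holds at $P_0$, because every polynomial row that annihilates $P_0$ is a polynomial multiple of $(g_0,1)$, which has degree at least $2N$.

If $\mu(\theta)\in U$, then $\det W_L$ is not the zero polynomial. Otherwise Cramer's rule would give a nonzero row $u$ of degree at most $nk$ with $uW_L=0$, contrary to (2).

\smallskip\noindent\emph{The valley.}
Let $\cV$ be the set of $\theta\in\mu^{-1}(U)$ such that $W_L$ is simple, the roots of $\det W_L$ are the coordinates of a point $x$ in the interior of $Q$, and $D_{\mu(\theta)}(x)<0$. This set is open.

We claim that $\cV$ is also closed in $\mu^{-1}(U)$. Let $\theta\in\mu^{-1}(U)$ be a limit of points of $\cV$, and put $P=\mu(\theta)$. Passing to a subsequence, we get $\det W_L=\gamma\prod_i(z-x_i)$ with $x\in Q$ and $D_P(x)\le0$. We have just seen that $\gamma\ne0$, so $W_L$ is simple. A left null vector of $W_L(x_i)$ annihilates $P(x_i)$ and is therefore a multiple of $w_P(x_i)$. Lemma~\ref{lem:frame}(b) now gives $D_P(x)\ne0$. Hence $D_P(x)<0$, and $x\notin\partial Q$ by (1). This proves the claim.

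Fix a small $t>0$ such that the ball of radius $4t$ around $P_t$ lies in $U$. By \eqref{eq:signs}, the pairs $(\xi_i,w_{P_{-t}}(\xi_i))$ form a frame for $P_{-t}$. Lemma~\ref{lem:frame}(a) gives $P_{-t}=\widehat W\widehat B$, where $\det\widehat W$ has the roots $\xi_i$. Take $W_L=\widehat W$ and approximate $\widehat B$ by a product of $L-1$ layers. This gives points of $\cV$ whose filters are arbitrarily close to $P_{-t}$, which is at distance $2t$ from $P_t$.

On the other hand, \eqref{eq:signs} and compactness of $Q$ give $\varepsilon\in(0,t)$ such that $D_P>0$ on $Q$ whenever $\|P-P_t\|<\varepsilon$. No point of $\cV$ maps into this ball.

Let $P^*$ be any target with $\|P^*-P_t\|<\varepsilon/2$, and let $\ell(P)=\|P-P^*\|^2$. The sublevel set $\{\cL<9t^2\}$ lies in $\mu^{-1}(U)$ and meets $\cV$, so one of its components lies in $\cV$. On that component $\cL\ge\varepsilon^2/4$, whereas $\inf\cL=0$. It is a spurious valley.
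\end{proof}

\end{document}
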